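# The Signal Strength at Which Outliers Stop Affecting Cryo-EM Class Averages

Claude

*Autonomous unpublished manuscript*

Abstract— **We determine how accurately the direction of a cryo-EM class average can be estimated in the image model of Huang and Tagare, with known model parameters. The noise is white and Gaussian with unit variance, and inlier amplitudes are uniform with maximum $B$. A fixed fraction, less than one half, of the images are outliers whose signal has component at most $L$ along the class signal, where $1\le L\le B-1$. A further small fraction $\eta=e^{-\tau^2/2}$ is arbitrary. For at least $p/\eta^2$ images of $p$ pixels, the minimax error is $e^{-\Phi(B)}$ up to factors polynomial in $B$ and $\tau$, with $\Phi$ explicit. The exponent reaches the value set by the arbitrary images alone exactly at a threshold $B_*\le L+2\tau/\pi$, given by elliptic integrals. For w-estimators with nonnegative weights that are rotationally symmetric about the estimate, it cannot reach this value before $B=L+\tau$.**

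## I. INTRODUCTION

Single particle reconstruction in cryogenic electron microscopy (cryo-EM) builds a structure from averages of aligned noisy images. Some images in each class show contaminants, wrong views or only noise. A standard remedy is to give them small weights [1]–[3]. Huang and Tagare [1] model an inlier as a signal of random contrast in Gaussian noise, and observe that outliers have a finite component along this signal. The influence function of their w-estimator tends to zero as such an outlier recedes to infinity. This leaves open the effect of a constant fraction of noisy outliers at a finite distance.

We find the best possible error in the presence of these outliers and a small fraction of arbitrary images. The result identifies the signal strength at which the outliers become harmless. We also construct one distribution showing that the estimator of [1] misses this threshold, as does every redesign of its weight that stays nonnegative and rotationally symmetric. These estimators need a gap between outliers and the strongest inliers at least $\pi/2$ times the optimal one.

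The closest statistical work concerns mean-shift contamination, in which outliers carry the same noise as inliers [4]–[7]. It uses oscillating test functions, as we do. It assumes no gap, and its rates under Gaussian noise and constant contamination are logarithmic. Aragam and Tai [8] approximate a Gaussian by signed combinations of Gaussians centred in a disjoint interval, and obtain a superpolynomial sample lower bound at fixed separation. To our knowledge, no earlier work gives the exponent as the separation grows, or the threshold.

Several ideas in the proofs are borrowed: minimum distance estimation [9], overlapping contamination neighbourhoods [10], lower bounds by duality and complex analysis [11], and potential theory for extrapolating entire functions [12]. We solve the resulting free boundary problem by the hodograph method of seepage theory [13].

Section II states the model and four propositions. Section III draws their consequences, and Section IV concludes. The appendix contains the proofs.

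## II. METHOD

### A. Image Model

In [1], an inlier is $s\boldsymbol\theta$ plus white Gaussian noise of standard deviation $\sigma$, with contrast $s$ uniform on $[a,b]$. Dividing by $\sigma$ gives

$$\mathbf x=t\mathbf u+\mathbf n,\qquad \mathbf n\sim N(0,\mathbf I_p),\qquad t\sim\mathrm{Unif}[A,B].$$

Here $\mathbf u=\boldsymbol\theta/\|\boldsymbol\theta\|$, $A=a\|\boldsymbol\theta\|/\sigma$ and $B=b\|\boldsymbol\theta\|/\sigma$. An *outlier* is

$$\mathbf x=\mathbf v+\mathbf n,\qquad |\mathbf v^\intercal\mathbf u|\le L,$$

where $\mathbf v$ is independent of $\mathbf n$ and otherwise has any distribution. The correlation coefficient of such an image with $\boldsymbol\theta$ is typically $O(L/\sqrt p)$.

Let $\mathcal M(\mathbf u)$ be the set of mixtures of inliers and outliers in proportions $1-\epsilon$ and $\epsilon$. A robust estimator must also tolerate a few *gross errors*, whose effect is what the influence function measures. We therefore draw $N$ independent images from a member of

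$$\mathcal F(\mathbf u)=\{(1-\eta)P+\eta G:\ P\in\mathcal M(\mathbf u),\ G\text{ any distribution}\},\qquad \eta=e^{-\tau^2/2}.$$

The target is the direction $\mathbf u$, for which the estimator of [1] is Fisher consistent. The loss $\ell$ is the sine of the angle between two lines. The minimax error is

$$\mathcal R=\inf_{\widehat{\mathbf u}}\ \sup_{\mathbf u}\ \sup_{F\in\mathcal F(\mathbf u)}\mathbb E\,\ell(\widehat{\mathbf u},\mathbf u),$$

where the estimator may use $A,B,L,\epsilon,\eta$.

We assume throughout that

$$p\ge2,\qquad 0<\epsilon<\tfrac12,\qquad 0\le A<B,\qquad 1\le L\le B-1,$$

and that $\tau$ exceeds a constant depending only on $\epsilon$. Positive constants $c,C$ depend only on $\epsilon$ and may change between occurrences.

### B. The Error Exponent

Let $K,E$ be the complete elliptic integrals of modulus $k\in(0,1)$, and $K',E'$ those of modulus $\sqrt{1-k^2}$. Choose $k$ and $W>0$ so that

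$$L=\frac{2W}{\pi}(K-E),\qquad \tau^2=\frac{2W^2}{\pi}\big(k^2KK'-(K-E)E'\big).\tag{1}$$

The threshold is

$$B_*=\frac{2W}{\pi}\,kK.\tag{2}$$

To describe weaker signals, put

$$\omega(s)=W\sqrt{\frac{k^2-s^2}{1-s^2}},\qquad Z(\zeta)=\frac1\pi\int_{-k}^k\frac{\omega(s)}{\zeta-s}\,ds,\qquad f(\zeta)=W\sqrt{\frac{\zeta^2-k^2}{1-\zeta^2}}.$$

On $[k,1]$ the function $Z$ decreases from $B_*$ to $L$. Define $\Phi=\Phi_\tau$ by

$$\Phi(Z(\zeta))=-\int_\zeta^1 f(s)Z'(s)\,ds\quad(k\le\zeta\le1),\qquad \Phi(t)=\frac{\tau^2}2\quad(t\ge B_*).\tag{3}$$

**Proposition 1** Equations (1) have a solution, and $\Phi$ and $B_*$ do not depend on its choice. The function $\Phi$ is continuous and increases strictly from $0$ to $\tau^2/2$ on $[L,B_*]$. Moreover:

- $B_*-L\le 2\tau/\pi$;
- $(B_*-L)/\tau\to2/\pi$ as $L/\tau\to\infty$;
- $B_*\sim\tau/\sqrt{\log(\tau/L)}$ as $L/\tau\to0$.

### C. The Minimax Error

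**Proposition 2** If $N\ge p/\eta^2$, then

$$B^{-1}\tau^{-C}e^{-\Phi(B)}\le\mathcal R\le\tau^Ce^{-\Phi(B)}.\tag{4}$$

The lower bound holds for every $N$, even if outlier signals satisfy $\|\mathbf v\|\le L+1$.

The upper bound is attained by a minimum distance estimator that needs no initial template.

### D. The Limit of w-Estimators

A population w-estimate is a solution of $\mathbf T=\int\mathbf x\,w(\mathbf x,\mathbf T)\,dF\big/\int w(\mathbf x,\mathbf T)\,dF$. For $\mathbf T\ne0$, let $\mathbf e=\mathbf T/\|\mathbf T\|$ and $\Pi=\mathbf I-\mathbf e\mathbf e^\intercal$. The direction $\mathbf e$ then satisfies

$$\int w\,\Pi\mathbf x\,dF=0.\tag{5}$$

**Proposition 3** Suppose $B\le L+\tau$. There is a single $F\in\mathcal F(\mathbf u)$ with the following property. Let $\mathbf e$ be any unit vector, and let $w\ge0$ be any measurable function of $\mathbf e^\intercal\mathbf x$ and $\|\mathbf x\|$ with $0<\int w\,(1+\|\mathbf x\|)\,dF<\infty$. If (5) holds, then

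$$\ell(\mathbf e,\mathbf u)\ge\frac{c\,\eta}{B}\exp\Big[\frac{(L+\tau-B)^2}{2}\Big].\tag{6}$$

This covers the weight of [1], thresholding of the correlation with $\mathbf T$, and nonnegative functions of $\|\mathbf x-\mathbf T\|$. It holds even if the weight is tuned with knowledge of $F$. In fixed dimension, allowing negative weights removes the obstruction.

**Proposition 4** Suppose $B\le\tau^2$ and $\tau$ exceeds a constant depending on $\epsilon$ and $p$. There is a bounded real function $w_0$ such that, for

$$w=w_0(\mathbf e^\intercal\mathbf x)\exp\big(-\|\Pi\mathbf x\|^2/2\big),$$

every $\mathbf u$ and every $F\in\mathcal F(\mathbf u)$, equation (5) has a root with $\ell(\mathbf e,\mathbf u)\le\tau^Ce^{-\Phi(B)}$.

This weight has the form used in [1], with $w_0$ in place of the correlation coefficient.

## III. RESULTS

### A. The Threshold

Fix $L/\tau$ and $B/\tau$, let $\eta\to0$, and take $N\ge p/\eta^2$. By scaling, $\alpha=2\Phi(B)/\tau^2$ is constant. Propositions 1 and 2 give

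$$\mathcal R=\eta^{\alpha+o(1)},\qquad \alpha=1\iff B\ge B_*.$$

Gross errors alone force an error of order $\eta/B$. Thus the constant fraction of outliers costs only powers of $\log(1/\eta)$ when $B\ge B_*$, and costs a power of $1/\eta$ when $B<B_*$. For $\eta=\sqrt{p/N}$, the value $B_*$ is the threshold for the parametric rate, up to logarithms.

By (6), the nonnegative weights of Proposition 3 cannot reach exponent one unless $B\ge L+\tau$. For example, $k^2=1/2$ gives $L\approx0.394\tau$ and $B_*\approx1.026\tau$, whereas $L+\tau\approx1.394\tau$.

The difference is larger when $L$ is fixed. At $B=B_*\sim\tau/\sqrt{\log\tau}$, the minimax error is $\eta^{1+o(1)}$, while all these w-estimators have bias at least $\eta^{o(1)}$.

### B. Data Without Gross Errors

Let $\mathcal R_0$ be the minimax error when $F\in\mathcal M(\mathbf u)$. For large $N/p$,

$$B^{-1}(\log N)^{-C}e^{-\Phi_{\sqrt{2\log N}}(B)}\le\mathcal R_0\le(\log N)^Ce^{-\Phi_{\sqrt{\log(N/p)}}(B)}.\tag{7}$$

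The upper bound follows from $\mathcal M(\mathbf u)\subset\mathcal F(\mathbf u)$. For the lower bound, take the laws $P_\pm$ of Appendix B with $\eta=1/N$. Their $N$-fold products are within total variation distance $1/2$, so Le Cam's two-point bound applies.

In particular, $B\ge L+\frac2\pi\sqrt{\log(N/p)}$ gives error $\sqrt{p/N}$ up to logarithms. The exponents in (7) do not match, so the threshold is proved sharp only with gross errors present.

## IV. CONCLUSIONS

In the model of Section II-A, the exponent (3) governs the best attainable error of a class average, and outliers stop affecting that exponent at $B_*$. Nonnegative symmetric weights cannot reach this threshold. The optimal construction uses a signed weight, whose oscillations cancel on outliers after smoothing by the noise.

These are asymptotic limits. We have not optimized the powers of $\tau$, and we claim neither an efficient algorithm nor a gain for small classes.

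## APPENDIX

We write $z=x+iy$, and $\varphi$ for the standard Gaussian density in the relevant dimension.

### A. Proof of Proposition 1

*1) The constants.* The substitution $s=k\sin\vartheta$ gives $Z(1)=\frac{2W}\pi(K-E)$ and $Z(k)=\frac{2W}\pi kK$. For now let $L$ denote $Z(1)$. The measure

$$d\mu=\frac{2W}\pi(k^2-s^2)^{-1/2}(1-s^2)^{-3/2}\,ds\quad\text{on }(0,k)$$

has mass $\frac{2W}{\pi}E/(1-k^2)$. For $k<\zeta<1$,

$$-Z'(\zeta)=(1-k^2)\int\frac{s^2\,d\mu}{\zeta^2-s^2},\qquad Z(\zeta)-L\zeta=\zeta(1-\zeta^2)\int\frac{(k^2-s^2)\,d\mu}{\zeta^2-s^2}.$$

Since $\zeta^2(k^2-s^2)+s^2(\zeta^2-k^2)=k^2(\zeta^2-s^2)$, we obtain

$$f'\cdot(Z-L\zeta)-fZ'=\frac{2W^2k^2E}{\pi\sqrt{(\zeta^2-k^2)(1-\zeta^2)}}.$$

Integrate over $(k,1)$, treating the first term by parts and using $\int_k^1f=W(E'-k^2K')$. The result is that $-2\int_k^1fZ'$ equals the expression for $\tau^2$ in (1). This expression is therefore positive, and (3) is continuous. Also $\Phi'=f\circ Z^{-1}>0$ on $(L,B_*)$.

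The ratio $L/\tau$ in (1) is a continuous function of $k$ alone. The standard expansions of $K$ and $E$ give

$$k\to0:\qquad L\sim Wk^2/2,\qquad \tau^2\sim W^2k^2\log(1/k),\qquad B_*\sim Wk;$$

$$k\to1:\qquad L/W\to\infty,\qquad \tau/W\to1,\qquad (B_*-L)/W\to2/\pi.$$

Hence (1) is solvable and the two asymptotic statements hold.

*2) A conformal map.* Let $Q=\{\operatorname{Re}\zeta>0,\ \operatorname{Im}\zeta<0\}$. Extended by zero, $\omega$ is even, Hölder continuous, and strictly decreasing on $[0,k]$. Thus $Z$ is continuous on $\overline Q\cup\{\infty\}$, with the following boundary values.

- As $\zeta$ decreases from $\infty$ to $k$, $Z$ increases from $0$ to $B_*$.
- For $0<\zeta<k$, we have $\operatorname{Im}Z=\omega(\zeta)$ and
$$\operatorname{Re}Z=\frac1\pi\int_0^\infty\frac{\omega(\zeta-r)-\omega(\zeta+r)}r\,dr>0.$$
This traces an analytic arc $\Gamma$ from $B_*$ to $iWk$, which is a graph over $y$.
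- For $v>0$, we have $Z(-iv)=\frac i\pi\int\frac{\omega(vs)}{1+s^2}\,ds$. This moves strictly downward from $iWk$ to $0$.

So $Z$ maps the boundary injectively onto a Jordan curve. By the argument principle, it maps $Q$ conformally onto the region $D_+$ between $\Gamma$ and the axes.

*3) An extremal function.* The function $f$ maps $Q$ into $Q$. It is positive on $(k,1)$, equals $-i\omega$ on $(0,k)$, and is imaginary on the remaining boundary arcs. On $D_+$ define

$$U(z)=\operatorname{Re}\int_L^z f(Z^{-1}(z'))\,dz'.$$

The singularity at $L$ is an integrable inverse square root. We have $U_x-iU_y=f\circ Z^{-1}$, so $U_x,U_y>0$ in $D_+$. The boundary values of $f$ give:

- $U=0$ on $[0,L]$;
- $U=\Phi$ and $U_y=0$ on $(L,B_*)$;
- $U_x=0$ on the imaginary side;
- $\nabla U=(0,y)$ on $\Gamma$.

Since $U(B_*)=\tau^2/2$, it follows that $U=(\tau^2+y^2)/2$ on $\Gamma$. Extend $U$ by this formula to the rest of the first quadrant, and then evenly in $x$ and $y$. Let $D$ be the interior of the union of $\overline{D_+}$ and its reflections. Monotonicity in $|x|$ and $|y|$ gives

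$$0\le U\le(\tau^2+y^2)/2.$$

The gradients match across $\Gamma$ and across the axes away from $[-L,L]$. Hence $U$ is harmonic in $D\setminus[-L,L]$, and its distributional Laplacian lies in $[0,1]$ off $[-L,L]$. On $[-L,L]$ it attains its minimum, so it is subharmonic on $\mathbb C$.

The maximum principle on the bounded set $D\setminus[-L,L]$ now gives, for every subharmonic $V$,

$$V\le\tfrac12(\tau^2+y^2)\text{ on }\mathbb C\ \text{ and }\ V\le0\text{ on }[-L,L]\quad\Longrightarrow\quad V\le U.\tag{8}$$

Thus $U$, and with it $\Phi$ and $B_*$, is determined by $L$ and $\tau$.

Finally, let $U_1$ correspond to $L_1>L$ and the same $\tau$. Applying (8) to $U_1(z+L_1-L)$ shows that $B_*-L$ is nondecreasing in $L$. It is therefore at most its limit $2\tau/\pi$. ∎

### B. Proof of Proposition 2

**Lemma 1**

(a) If $\|w\|_\infty\le1/\eta$ and $|w*\varphi|\le1$ on $[-L,L]$, then $|w*\varphi|\le e^{\Phi(B)}$ on $[-B,B]$.

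(b) $\Phi(B)\ge\tau/2$.

(c) Let $V$ be subharmonic on $\mathbb C$, with $V\le\tau^2$ for $|y|\le1$ and $V\le0$ on a closed real interval $I$ of length at least one. Then $V(z)\le C\tau^2\operatorname{dist}(z,I)^{1/2}$ for $|y|\le1$.

*Proof.* The function $w*\varphi$ is entire and bounded by $\|w\|_\infty e^{y^2/2}$. Applying (8) to $\log|w*\varphi|$ gives (a).

For (b), take $w=\eta^{-1}\mathbf 1_{[L+\tau,\infty)}$ in (a), and note that $(w*\varphi)(L+1)\ge ce^\tau/\tau$.

For (c), choose a unit interval $J\subset I$ containing the point nearest to $z$. Let $g$ be the Green function of $\mathbb C\setminus J$ with pole at infinity, so $g\le C\operatorname{dist}(\cdot,J)^{1/2}$. The ellipse $\{g<1\}$ lies in the strip $|y|\le1$. We have $V\le\tau^2g$ in the ellipse by the maximum principle, and trivially in the rest of the strip. ∎

*1) The lower bound.* We place all signals in a plane, so we may take $p=2$. Let

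$$S=[-L+\tau^{-4},\,L-\tau^{-4}]\times[-1,1].$$

For $w\in C_0(\mathbb R^2)$, put $h=w*\varphi$ and $\|w\|_*=\max(\sup_S|h|,\ \eta\|w\|_\infty)$.

Suppose $\|w\|_*\le1$. Lemma 1(c), applied to $\log|h|$ in the first variable, gives $|h|\le C$ on $[-L,L]\times[-1,1]$. Applying it in the second variable, and using Cauchy's estimate on discs of radius $\tau^{-4}$, gives $|\partial_2h|\le C\tau^4$ there.

For a fixed second variable, $\partial_2h$ is the Gaussian convolution of a function bounded by $1/\eta$. Lemma 1(a) therefore gives a constant $C_1\ge1$ with

$$|\partial_2h|\le C_1\tau^4e^{\Phi(B)}\quad\text{on }[-B,B]\times[-1,1].$$

Set

$$\delta=\frac{\epsilon\,e^{-\Phi(B)}}{2C_1B\tau^4},\qquad \mathbf u_\pm=(\sqrt{1-\delta^2},\pm\delta),$$

and let $\mu_\pm$ be the law of $t\mathbf u_\pm$. Then $|\int h\,d(\mu_+-\mu_-)|\le\epsilon\|w\|_*$ for every $w$.

The map $w\mapsto(h|_S,\eta w)$ is an isometry into $C(S)\oplus C_0(\mathbb R^2)$ with the maximum norm. By the Hahn–Banach and Riesz theorems, there are signed measures $\nu$ on $S$ and $\rho$ on $\mathbb R^2$ with

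$$(\mu_+-\mu_--\nu)*\varphi=\eta\rho,\qquad\|\nu\|+\|\rho\|\le\epsilon.$$

In particular, $|\nu(S)|\le\epsilon\eta$. Using the Jordan decomposition of $\nu$, define

$$P_\pm=(1-\epsilon)(\mu_\pm+\nu^\mp)*\varphi+\big(\epsilon-(1-\epsilon)\|\nu^\mp\|\big)\varphi.$$

Since $\delta\le\tau^{-4}$, every $\mathbf v\in S$ satisfies $|\mathbf v^\intercal\mathbf u_\pm|\le L$. Thus $P_\pm\in\mathcal M(\mathbf u_\pm)$, and $\|P_+-P_-\|_1\le2\epsilon\eta\le\eta$.

The measure $(1-\eta)\max(P_+,P_-)$ has mass at most one. Any probability measure dominating it belongs to both $\mathcal F(\mathbf u_+)$ and $\mathcal F(\mathbf u_-)$. By the triangle inequality, $\mathcal R\ge\ell(\mathbf u_+,\mathbf u_-)/2\ge\delta/2$.

*2) A signed weight.* We next show that Lemma 1(a) is nearly attained. Write $\|w\|_{BV}=\|w\|_\infty+\|w'\|_1$. Plancherel's theorem and the Cauchy–Schwarz inequality give the following bound when the Fourier transform $\widehat w$ is Lipschitz and supported in $[-\tau,\tau]$:

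$$\|w\|_{BV}\le\tau^C\big(\|\widehat w\|_\infty+\|(\widehat w)'\|_\infty\big).\tag{9}$$

**Lemma 2** There are a constant $C_0\ge4$, a smooth real function $w_0$ vanishing at infinity, and a function $H\ge0$ on $\mathbb R$ such that:

(i) $\|w_0\|_{BV}\le\tau^C/\eta$ and $\|w_0*\varphi-H\|_\infty\le\tau^C$;

(ii) $H(r)\le\tau^C\exp\big[C\tau^2(|r|-L)_+^{1/2}\big]$;

(iii) $H(r)\ge e^{\Phi(B)}$ for $|r-B|\le2\tau^{-C_0}$.

*Proof.* We use Hörmander's theorem [14, Theorem 4.4.2], translated to $B$. For $V$ subharmonic on $\mathbb C$ and $\gamma\in L^2(e^{-V})$, it provides a solution of $\bar\partial q=\gamma$ with

$$\int|q|^2e^{-V}(1+|z-B|^2)^{-2}\le\int|\gamma|^2e^{-V}.$$

On $|z-B|<1$ we have $0\le U\le\tau^2$, and the Laplacian of $U$ lies in $[0,1]$. The interior gradient estimate gives $|\nabla U|\le C\tau^2$ on $|z-B|\le1/2$.

Let $\chi$ be a smooth cutoff supported in $|z-B|\le\tau^{-4}$, equal to one on the concentric disc of half the radius, with $|\nabla\chi|\le C\tau^4$. Apply the theorem with $\gamma=\bar\partial\chi$ and $V=U+2\log|z-B|$. The solution $q$ is holomorphic near $B$, and integrability forces $q(B)=0$. So $g=\chi-q$ is entire, $g(B)=1$, and

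$$\int|g|^2e^{-U}(1+|z-B|)^{-6}\le\tau^Ce^{-\Phi(B)}.$$

Define

$$H(z)=2e^{\Phi(B)}\,g(z)\,\overline{g(\bar z)}\,e^{-(z-B)^2/\tau^2}.$$

This function is entire and nonnegative on $\mathbb R$. Let $U^*(z)$ be the maximum of $U$ on the disc of radius $\tau^{-4}$ about $z$. The mean value inequality for $|g|^2$ on such discs gives

$$|H(z)|\le\tau^Ce^{-(x-B)^2/(2\tau^2)}e^{U^*(z)},\qquad|y|\le\tau.\tag{10}$$

Lemma 1(c) with $V=U$ now proves (ii). Also $|H|\le\tau^Ce^{\Phi(B)}$ on $|z-B|\le\tau^{-4}$, and $H(B)=2e^{\Phi(B)}$. Cauchy's estimate proves (iii).

For (i), let $m$ be the Fourier transform of $H(B+\cdot)$. In (10) we have $U^*\le(\tau^2+y^2)/2+1$. Shifting the contour to $y=-\operatorname{sign}(\xi)\min(|\xi|,\tau)$ gives

$$|m(\xi)|+|m'(\xi)|\le\begin{cases}\tau^Ce^{(\tau^2-\xi^2)/2},&|\xi|\le\tau,\\ \tau^Ce^{-\tau(|\xi|-\tau)},&|\xi|\ge\tau.\end{cases}$$

Put $\chi_1(\xi)=\min\{1,\tau(\tau-|\xi|)_+\}$, and let $w_0(B+\cdot)$ have Fourier transform $\chi_1m\,e^{\xi^2/2}$. The first bound in (i) follows from (9). The second follows from $\|(1-\chi_1)m\|_1\le\tau^C$. ∎

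*3) A local estimate.* Let $P'\in\mathcal M(\mathbf u')$. Suppose $\mathbf u'=\sqrt{1-\delta^2}\,\mathbf e+\delta\mathbf e'$, where $\mathbf e,\mathbf e'$ are orthonormal and

$$0<\delta\le\min(1/B,\ \tau^{-C_0}).\tag{11}$$

Let $\psi(y)=2^{3/2}ye^{-y^2/2}$, so that $(\psi*\varphi)(y)=ye^{-y^2/4}$. We claim that

$$\int w_0(\mathbf e^\intercal\mathbf x)\,\psi(\mathbf e'^\intercal\mathbf x)\,dP'\ge\tau^{-C}\delta e^{\Phi(B)}-\tau^C.\tag{12}$$

Condition on a noise-free signal with coordinates $(r,y)$ along $(\mathbf e,\mathbf e')$. By (i), the mean of the integrand is $H(r)ye^{-y^2/4}+O(\tau^C)$.

For an outlier, $|r|\le(L+\delta|y|)(1+\delta^2)\le L+\tau^{-4}(1+2|y|)$. By (ii), the main term is $O(\tau^C)$, uniformly in $y$.

For an inlier, $y=t\delta\in[0,1]$ and $|r-t|\le\delta$, so the main term is nonnegative. The event $t\ge B-\tau^{-C_0}$ has probability at least $\tau^{-C_0}/B$. On it, (iii) makes the main term at least $cB\delta e^{\Phi(B)}$. This proves (12).

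*4) Comparing two models.* Let $d(P,P')$ be the supremum of the difference in probability over intersections of two half-spaces. For smooth $w_1,w_2$ vanishing at infinity, the identity $w_j(s)=\int\mathbf 1_{s\ge r}\,w_j'(r)\,dr$ gives

$$\Big|\int w_1(\mathbf e^\intercal\mathbf x)\,w_2(\mathbf e'^\intercal\mathbf x)\,d(P-P')\Big|\le\|w_1\|_{BV}\|w_2\|_{BV}\,d(P,P').$$

The same holds with a single factor.

Take $P\in\mathcal M(\mathbf u)$ and $P'\in\mathcal M(\mathbf u')$ with $\delta=\ell(\mathbf u,\mathbf u')>0$, and write $d_0=d(P,P')$. Choose $\mathbf e=\pm\mathbf u$ with $\mathbf e^\intercal\mathbf u'\ge0$, and define $\mathbf e'$ as in step 3. Under $P$, inliers have $y=0$ and outliers have $|r|\le L$. The integral in (12), taken under $P$, is therefore $O(\tau^C)$. Hence (11) implies

$$\delta\le\tau^Ce^{-\Phi_\tau(B)}\big(1+d_0e^{\tau^2/2}\big).\tag{13}$$

We now show that $d_0\le\sqrt\eta$ implies (11). The function $J(y)=\big(\frac{\sin(\tau y/4)}{\tau y/4}\big)^2$ has a triangular Fourier transform supported in $[-\tau/2,\tau/2]$. By (9), $J=\psi_1*\varphi$ with $\|\psi_1\|_{BV}\le\tau^C\eta^{-1/4}$.

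The mean of $\psi_1(\mathbf e'^\intercal\mathbf x)$ is at least $1-\epsilon$ under $P$. Under $P'$ it is at most

$$\epsilon+\frac1B\int_0^B\min\Big\{1,\frac{16}{(\tau t\delta)^2}\Big\}\,dt\le\epsilon+\frac8{\tau B\delta}.$$

The two means differ by at most $\tau^C\eta^{1/4}$. Since $\epsilon<1/2$, we get $B\delta\le C/\tau$.

Thus (11) holds with $\tau_1=\tau^{1/(2C_0)}$ in place of $\tau$. The classes $\mathcal M$ do not depend on $\tau$, so we may apply (13) at $\tau_1$. Together with Lemma 1(b), this gives

$$\delta\le2\tau_1^Ce^{-\tau_1/2}\le\tau^{-C_0}.$$

So (11), and hence (13), holds at $\tau$ whenever $d_0\le\sqrt\eta$.

*5) The estimator.* Let $F_N$ be the empirical distribution. From a countable dense subset of $\bigcup_{\mathbf u}\mathcal M(\mathbf u)$, choose $\widehat P\in\mathcal M(\widehat{\mathbf u})$ minimizing $d(\cdot,F_N)$ to within $\eta$. If $F=(1-\eta)P+\eta G$, then

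$$d_0=d(P,\widehat P)\le2d(F_N,F)+3\eta.$$

Intersections of two half-spaces have VC dimension $O(p)$. The VC bound and the bounded difference inequality [15] give $\mathbb E\,d(F_N,F)^2\le Cp/N$. Therefore $\mathbb E\,d_0^2\le C\eta^2$ and $\Pr(d_0>\sqrt\eta)\le C\eta$. By (13),

$$\mathbb E\,\ell(\widehat{\mathbf u},\mathbf u)\le\tau^Ce^{-\Phi(B)}+C\eta.$$

Since $\eta\le e^{-\Phi(B)}$, this proves (4). ∎

### C. Proof of Proposition 3

Fix a unit vector $\mathbf u_\perp$ orthogonal to $\mathbf u$. For $t\sim\mathrm{Unif}[A,B]$, put

$$t_0=\min(t,L)-1/\tau,\qquad t_1=\min(t,L)+\tau+1/\tau,\qquad\mathbf v_j=t_j\mathbf u+2\mathbf u_\perp.$$

Let $F$ have outliers $\mathbf v_0+\mathbf n$ and gross errors $\mathbf v_1+\mathbf n$.

Write $\Delta=B-L\in[1,\tau]$ and $\delta=\ell(\mathbf e,\mathbf u)$. Inequality (6) reads $\delta\ge cB^{-1}e^{-\Delta\tau+\Delta^2/2}$. Since $\Delta\tau-\Delta^2/2\ge\tau/2$, we may assume $\delta\le1/(4(B+\tau+1))$.

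Write $w=\tilde w(\mathbf e^\intercal\mathbf x,\|\Pi\mathbf x\|)$. Consider a signal $\mathbf z$ with $r=\mathbf e^\intercal\mathbf z$ and $y=\|\Pi\mathbf z\|$. A Gaussian change of measure and symmetry give

$$\mathbb E[w\,\Pi\mathbf x\mid\mathbf z]=\lambda(r,y)\,\Pi\mathbf z,\qquad\lambda(r,y)=e^{-y^2/2}\,\mathbb E\Big[\tilde w(r+n_1,\|\mathbf n'\|)\frac{n_2\sinh(yn_2)}y\Big],$$

where $\mathbf n'=(n_2,\dots,n_p)$. Put $\lambda(r)=\lambda(r,1)>0$. Nonnegativity of $w$ has two consequences:

- $e^{y^2/2}\lambda(r,y)$ is nondecreasing in $y$;
- $e^{r^2/2}\lambda(r)$ is log-convex, being the Laplace transform of a positive measure.

Let $r=t\,\mathbf e^\intercal\mathbf u$ and $r_j=\mathbf e^\intercal\mathbf v_j$. The bound on $\delta$ gives $\|\Pi(t\mathbf u)\|\le B\delta\le1$ and

$$1\le\mathbf u_\perp^\intercal\Pi\mathbf v_j\le\|\Pi\mathbf v_j\|\le3.$$

Take the inner product of (5) with $\mathbf u_\perp$ and use monotonicity in $y$. This yields

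$$\Lambda:=\mathbb E[\lambda(r_0)+\eta\lambda(r_1)]\le CB\delta\,\mathbb E\lambda(r).\tag{14}$$

The integrability assumption gives $0<\Lambda<\infty$.

Next, $r_j=(t_j+\gamma)\,\mathbf e^\intercal\mathbf u$ with $|\gamma|\le4\delta\le1/\tau$. Hence $r=(1-\kappa)r_0+\kappa r_1$, where $0\le\kappa\le1$ and $\kappa\tau\le\Delta+2/\tau$. Also $|r_1-r_0|\le\tau+2/\tau$. By log-convexity,

$$\begin{aligned}\lambda(r)&\le\lambda(r_0)^{1-\kappa}\big(\eta\lambda(r_1)\big)^\kappa\exp\Big[\frac{\kappa\tau^2+\kappa(1-\kappa)(r_1-r_0)^2}2\Big]\\&\le C\big(\lambda(r_0)+\eta\lambda(r_1)\big)\,e^{\Delta\tau-\Delta^2/2}.\end{aligned}$$

The last step uses that $s\tau-s^2/2$ is increasing and $\tau$-Lipschitz on $[0,\tau]$. Substituting into (14) and dividing by $\Lambda$ proves (6). ∎

### D. Proof of Proposition 4

Take $w_0$ from Lemma 2. Consider the continuous tangent field

$$\mathbf V(\mathbf e)=2^{(p+1)/2}\int w\,\Pi\mathbf x\,dF$$

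on the unit sphere. A noisy image with signal $\mathbf z$ contributes

$$(w_0*\varphi)(\mathbf e^\intercal\mathbf z)\,e^{-\|\Pi\mathbf z\|^2/4}\,\Pi\mathbf z.$$

Let $\mathbf u=\sqrt{1-\delta^2}\,\mathbf e+\delta\mathbf e'$ with $\delta$ satisfying (11). The component of this contribution along $\mathbf e'$ equals the one in (12) for inliers, and is no larger in absolute value for outliers. Gross errors contribute at most $2^{(p+1)/2}\eta\|w_0\|_\infty$. For $\tau\ge2^{(p+1)/2}$, we obtain

$$\mathbf e'^\intercal\mathbf V(\mathbf e)\ge\tau^{-C}\delta e^{\Phi(B)}-\tau^C.$$

Choose $\delta=\tau^{2C+1}e^{-\Phi(B)}$, which makes the right side positive. This choice satisfies (11), by Lemma 1(b) and $B\le\tau^2$. Thus $\mathbf V$ points strictly inward on the boundary of the cap $\{\mathbf e^\intercal\mathbf u\ge\sqrt{1-\delta^2}\}$. By Brouwer's theorem it vanishes in the cap. ∎
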